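\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[hidelinks]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\col}{\operatorname{col}}
\newcommand{\cG}{\mathcal G}

\begin{document}

\title{An Input--Output Proof of Adaptive Robust Output Regulation for Linear Time-Varying Systems of Relative Degree One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the robust regulation theorem of Zha and Zhang for uncertain minimum-phase linear time-varying systems of relative degree one.
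The theorem concerns an adaptive controller with projection and a dead zone.
It assumes a stable filter whose parameterized readout reproduces the ideal input up to a bounded residual and a finite-energy transient.
The proof treats the zero dynamics and the filter as one scalar linear operator, and applies this operator separately to the saturated part and the dead-zone part of the error.
The result is a single differential inequality.
Evaluating it at a maximum proves boundedness, and integrating it proves regulation.
No Lyapunov function is constructed for the internal dynamics.
Every conclusion of the theorem is recovered under its original assumptions and a weaker condition on the feedback gain.
For realization families with common bounds and vanishing residuals, practical regulation follows without a second argument.
\end{abstract}

\section{Introduction}\label{sec:introduction}
Output regulation asks for a feedback controller that keeps the closed loop bounded and removes the error caused by references and disturbances from an exosystem.
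For linear time-invariant systems, it is solved by the internal model principle~\cite{davison1976robust,francis1976internal}.
The corresponding theory for linear time-varying (LTV) systems was developed in~\cite{zhang2006linear,ichikawa2006output}, and an adaptive design for uncertain periodic systems was given in~\cite{zhang2009tac}.

Uncertainty is harder to handle in the LTV setting, where a fixed finite-dimensional linear internal model may be unable to generate all the required inputs~\cite{zha2026robust}.
Zha and Zhang~\cite{zha2026adaptive} address this obstacle with a stable filter and an adaptive readout.
Their main result, \cite[Theorem~3.1]{zha2026adaptive}, establishes boundedness, an ultimate error bound, and exact regulation in the absence of a persistent residual.
Their exact and practical designs for relative degree one rest on this theorem and its proof.
That proof constructs a Lyapunov matrix for the internal dynamics, truncates the associated norm at a threshold matched to the dead zone, and includes the truncated norm in a composite storage function.

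Two lines of adaptive control supply the tools for a shorter argument.
The first concerns robust update laws.
It includes the dead zone~\cite{peterson1982bounded}, the squared distance to an error band as a storage function~\cite{slotine1986adaptive}, and boundedness by parameter projection~\cite{naik1992robust}.
The second is the input--output method~\cite{desoer1975feedback}, as applied to high-gain adaptive control by Logemann and Ilchmann~\cite{logemann1994adaptive}.
Closest in method is the work on $\lambda$-tracking~\cite{ilchmann1994universal,ilchmann1998adaptive}, from which we take the idea of splitting the error into its dead-zone part and a bounded remainder.
There the feedback gain increases until it dominates the internal dynamics.
In the present problem the gain is fixed and a parameter vector is adapted, so the constants must be tracked.

This paper reproves \cite[Theorem~3.1]{zha2026adaptive} with these tools.
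Throughout, the plant is minimum phase with relative degree one and a known control direction, and the filter and readout satisfy the conditions of~\cite{zha2026adaptive}.
There are three contributions.
\begin{enumerate}
\item Boundedness and regulation are both derived from one scalar inequality, in which the internal dynamics appear only through an operator gain $g$.
No lemma of~\cite{zha2026adaptive} is invoked.
The external tools are Young's convolution inequality, Barbalat's lemma, and the standard existence theorem for differential equations constrained to a convex set.
\item The condition on the feedback gain $k$ is weakened.
With $\kappa=kd_{\min}-g$ in the notation of Section~\ref{sec:main}, boundedness holds for $\kappa>0$, and the regulation statements hold for $\kappa>M_{\dot p}/2$ under the original conditions on the dead zone and the residual.
The gain condition of~\cite{zha2026adaptive} implies both inequalities.
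\item The practical regulation theorem \cite[Theorem~3.2]{zha2026adaptive}, which has a separate proof there, becomes a direct application of the same result.
\end{enumerate}

\section{Preliminaries}\label{sec:preliminaries}
\subsection{Problem Formulation}
Let $\mu$ be an unknown constant in a known compact set $\mathcal P$.
We study the system
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot w&=S(t,\mu)w,\\
\dot x&=A(t,\mu)x+B(t,\mu)u+P(t,\mu)w,\\
e&=C(t,\mu)x+Q(t,\mu)w,
\end{aligned}
\end{equation}
for $t\ge t_0\ge0$, where the input $u$ and the measured error $e$ are scalar.
The data $(\mu,x(t_0),w(t_0))$ are \emph{admissible} if $\mu\in\mathcal P$ and the initial states lie in prescribed bounded sets.
The aim is to keep all signals bounded and make $\limsup_{t\to\infty}|e(t)|$ small or zero.

\begin{assumption}[Standing conditions]\label{ass:standing}
With constants independent of $\mu\in\mathcal P$, the system has the following properties.
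\begin{enumerate}[(i)]
\item A Lyapunov transformation $x\mapsto\col(\xi,z_p)$, with $\xi$ scalar, gives the Byrnes--Isidori form
\begin{equation}\label{eq:bi}
\dot\xi=\alpha\xi+\gamma z_p+bu+p_1w,\qquad
\dot z_p=A_\eta z_p+\beta\xi+P_zw,\qquad
e=\xi+Qw,
\end{equation}
whose coefficients depend on $(t,\mu)$.
\item The transition matrix of $S$ is uniformly bounded in forward time.
\item The matrix $A_\eta$ is uniformly exponentially stable.
\item The sign $\sigma_b\in\{-1,1\}$ of $b$ is known, and $0<b_{\min}\le\sigma_bb\le M_b$.
\end{enumerate}
\end{assumption}

As in~\cite{zha2026adaptive}, all coefficients, and those of their time derivatives that are used, are continuous and bounded uniformly in $t$ and $\mu$.
We use two derivatives of $Q$, and one derivative of $S,\alpha,\gamma,b,p_1$ and of the coefficients $G,d_i,h_i$ introduced below.
For $j\in\{2,\infty\}$, the norms of $L^j[t_0,T]$ and $L^j[t_0,\infty)$ are written $\|\cdot\|_{j,T}$ and $\|\cdot\|_j$.
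Barbalat's lemma~\cite[Lemma~8.2]{khalil2002nonlinear} states that a uniformly continuous function $f$ tends to zero if $\int_{t_0}^tf$ has a finite limit as $t\to\infty$.
In particular, a bounded Lipschitz function in $L^2$ tends to zero.

\subsection{The Ideal Input}
An \emph{ideal trajectory} is a solution of~\eqref{eq:bi} with $e\equiv0$.
It is given by
\begin{equation*}
\xi^\star=-Qw,\qquad
\dot z_g=A_\eta z_g+\beta\xi^\star+P_zw,\qquad
u^\star=(\dot\xi^\star-\alpha\xi^\star-\gamma z_g-p_1w)/b,
\end{equation*}
with $z_g(t_0)$ in a prescribed bounded set.
By Assumption~\ref{ass:standing}, the signals $w,\xi^\star,z_g,u^\star,\dot u^\star$ are bounded.
Subtracting this trajectory from~\eqref{eq:bi} and setting $z=z_p-z_g$ gives
\begin{equation}\label{eq:error}
\dot z=A_\eta z+\beta e,\qquad
\dot e=\alpha e+\gamma z+b(u-u^\star).
\end{equation}

\section{Parameterized Internal Models and Robust Regulation}\label{sec:main}
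Section~\ref{sec:controller} recalls the controller of~\cite{zha2026adaptive}.
Section~\ref{sec:operator} rewrites its error equation in terms of a scalar operator.
Sections~\ref{sec:robust} and~\ref{sec:practical} prove robust and practical regulation.

\subsection{Controller Design}\label{sec:controller}
A \emph{realization} consists of a filter $\dot\zeta=F(t)\zeta+G(t)u$ and a readout $h(t,\theta)\zeta/d(t,\theta)$, where the scalar $d$ and the row $h$ are affine in $\theta\in\mathbb R^N$:
\begin{equation*}
d(t,\theta)=d_0(t)+\sum_{i=1}^N\theta_id_i(t),\qquad
h(t,\theta)=h_0(t)+\sum_{i=1}^N\theta_ih_i(t).
\end{equation*}

\begin{assumption}[Filter and readout conditions]\label{ass:model}
There are a nonempty compact convex set $\Theta\subset\mathbb R^N$ and constants $d_{\min}>0$ and $\varepsilon\ge0$ with the following properties.
\begin{enumerate}[(i)]
\item The matrix $F$ is uniformly exponentially stable.
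\item One has $d\ge d_{\min}$ on $[0,\infty)\times\Theta$.
\item Each ideal trajectory with admissible data has a constant $\theta^\star\in\Theta$ and a bounded solution of $\dot\zeta^\star=F\zeta^\star+Gu^\star$ such that
\begin{equation}\label{eq:residual}
d^\star u^\star-h^\star\zeta^\star=\Delta+\tau,\qquad
\|\Delta\|_\infty\le\varepsilon,\qquad \tau\in L^2\cap L^\infty,
\end{equation}
where $d^\star=d(\cdot,\theta^\star)$ and $h^\star=h(\cdot,\theta^\star)$.
\end{enumerate}
\end{assumption}
Assumptions~\ref{ass:standing} and~\ref{ass:model} are those of \cite[Theorem~3.1]{zha2026adaptive}, except that we do not need the bounds on $\zeta^\star$ and $\tau$ to be uniform in the data.

Let $k>0$ and $\delta\ge0$, and let $\Gamma$ be symmetric and positive definite.
With $\widehat d=d(t,\hat\theta)$ and $\widehat H=h(t,\hat\theta)/\widehat d$, the controller is
\begin{equation}\label{eq:controller}
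\begin{aligned}
u&=\widehat H\zeta-k\sigma_be,&
\dot\zeta&=F\zeta+Gu,\\
\dot{\hat\theta}&=\operatorname{Proj}_\Theta^\Gamma(\hat\theta,\sigma_b\Gamma\phi E),\qquad&
\phi_i&=d_iu-h_i\zeta,\quad 1\le i\le N.
\end{aligned}
\end{equation}
Here $E=\operatorname{sign}(e)\max\{|e|-\delta,0\}$ is the dead-zone part of the error.
The map $\operatorname{Proj}_\Theta^\Gamma(\theta,\cdot)$ is the nearest-point projection onto the tangent cone of $\Theta$ at $\theta$, for the inner product defined by $\Gamma^{-1}$.
Closed-loop solutions are locally absolutely continuous, have $\hat\theta(t)\in\Theta$, and satisfy the equations almost everywhere.
Differential inequalities are also understood almost everywhere.
Put $\tilde\theta=\hat\theta-\theta^\star$ and $V=\frac12\tilde\theta^\top\Gamma^{-1}\tilde\theta$.

\begin{proposition}[Standard properties of projection]\label{prop:solutions}
Under Assumptions~\ref{ass:standing} and~\ref{ass:model}, closed-loop solutions are unique and satisfy
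\begin{equation}\label{eq:projection}
\dot V\le\sigma_b\phi^\top\tilde\theta\,E.
\end{equation}
If the solutions on intervals $[t_0,T]$ from a given initial state have a bound independent of $T$, then a solution from that state exists on $[t_0,\infty)$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:solutions}.
\end{proof}

\subsection{The Error Equation and Its Gain}\label{sec:operator}
Following~\cite{zha2026adaptive}, define
\begin{equation*}
p=\frac{d^\star}{\sigma_bb},\qquad R_f=\frac Gb,\qquad
A_e=p\alpha+\sigma_bh^\star R_f,\qquad
B_e=\begin{bmatrix}p\gamma&\sigma_bh^\star\end{bmatrix}.
\end{equation*}
These functions are uniformly bounded, as are $\dot p$ and $\dot R_f$, and $p\ge d_{\min}/M_b$.
Let $M_{\dot p}$ be a uniform bound for $|\dot p|$.
Consider the linear system with input $v$, state $\chi=\col(z,q_f)$, and output $y$ given by
\begin{equation}\label{eq:cascade}
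\begin{aligned}
\dot z&=A_\eta z+\beta v,\\
\dot q_f&=Fq_f-R_f\gamma z+(FR_f-\dot R_f-R_f\alpha)v,\\
y&=A_ev+B_e\chi.
\end{aligned}
\end{equation}

\begin{proposition}[Scalar error equation]\label{prop:error}
Under Assumptions~\ref{ass:standing} and~\ref{ass:model}, the closed-loop signals $z$ and $q_f=\zeta-\zeta^\star-R_fe$ solve~\eqref{eq:cascade} with $v=e$, and
\begin{equation}\label{eq:scalar}
p\dot e=-k\widehat d\,e+y-\sigma_b(\phi^\top\tilde\theta+\Delta+\tau).
\end{equation}
\end{proposition}
\begin{proof}
Differentiate $q_f$ using~\eqref{eq:error}.
The terms in $u-u^\star$ cancel because $R_fb=G$, which leaves~\eqref{eq:cascade}.
Since $d$ and $h$ are affine, the control law multiplied by $\widehat d$ reads $d^\star u=h^\star\zeta-k\sigma_b\widehat d\,e-\phi^\top\tilde\theta$.
Hence, by~\eqref{eq:residual},
\begin{equation*}
d^\star(u-u^\star)=h^\star(q_f+R_fe)-k\sigma_b\widehat d\,e-\phi^\top\tilde\theta-\Delta-\tau.
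\end{equation*}
Substitute this into $p\dot e=p\alpha e+p\gamma z+\sigma_bd^\star(u-u^\star)$.
\end{proof}

\begin{definition}[Internal gain]\label{def:gain}
Let $\cG$ be the linear map $v\mapsto y$ defined by~\eqref{eq:cascade} with $\chi(t_0)=0$.
A number $g\ge0$ is an \emph{internal gain} if
\begin{equation}\label{eq:gain}
\|\cG v\|_{j,T}\le g\|v\|_{j,T},\qquad j\in\{2,\infty\},
\end{equation}
for all admissible data and their parameters $\theta^\star$, all $T>t_0$, and all continuous $v$.
\end{definition}
The operator $\cG$ does not involve $k$, $\delta$, or $\Gamma$.
The first part of the next lemma shows that an internal gain always exists.
The second part serves only to translate the constants of~\cite{zha2026adaptive}.

\begin{lemma}[Gain bounds]\label{lem:gain}
Let Assumptions~\ref{ass:standing} and~\ref{ass:model} hold.
\begin{enumerate}[(i)]
\item For a constant $M_\chi$ independent of the data and of $T$, all solutions of~\eqref{eq:cascade} satisfy
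\begin{equation}\label{eq:state-bound}
\|\chi\|_{j,T}\le M_\chi\bigl(\|\chi(t_0)\|+\|v\|_{j,T}\bigr),\qquad j\in\{2,\infty\}.
\end{equation}
In particular, a finite internal gain exists.
\item Suppose a function $W(t,\chi)\ge0$ is locally absolutely continuous along the solutions of~\eqref{eq:cascade} and satisfies along them
\begin{equation}\label{eq:source-constants}
|A_e|\le M_{A_e},\qquad |B_e\chi|\le M_{B_e}W,\qquad
\dot W\le-\lambda_\chi W+M_{\chi e}|v|,
\end{equation}
with uniform constants $M_{A_e},M_{B_e},M_{\chi e}\ge0$ and $\lambda_\chi>0$.
Then $g=M_{A_e}+M_{B_e}M_{\chi e}/\lambda_\chi$ is an internal gain.
\end{enumerate}
\end{lemma}
\begin{proof}
Both parts are convolution estimates; see Appendix~\ref{app:gain}.
\end{proof}

\subsection{Robust Regulation}\label{sec:robust}

\begin{theorem}[Robust regulation]\label{thm:main}
Let Assumptions~\ref{ass:standing} and~\ref{ass:model} hold, let $g$ be an internal gain, and set $\kappa=kd_{\min}-g$.
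For all admissible data, all $\zeta(t_0)$, all $\hat\theta(t_0)\in\Theta$, and all $\Gamma>0$, controller~\eqref{eq:controller} has the following properties.
\begin{enumerate}[(i)]
\item If $\kappa>0$, then for every $\delta\ge0$ there is a unique closed-loop solution on $[t_0,\infty)$, and its states and input are bounded.
\item If $\kappa>M_{\dot p}/2$ and $\kappa\delta\ge\varepsilon$, then
\begin{equation}\label{eq:ultimate}
\limsup_{t\to\infty}|e(t)|\le\delta.
\end{equation}
\item If $\kappa>M_{\dot p}/2$, $\Delta\equiv0$, and $\delta=0$, then, as $t\to\infty$,
\begin{equation}\label{eq:exact}
e\to0,\qquad u-u^\star\to0,\qquad \widehat H\zeta-u^\star\to0.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Consider a solution on $[t_0,T]$.
By linearity,
\begin{equation*}
y=\cG E+\cG(e-E)+y_0,
\end{equation*}
where $y_0$ is the output of~\eqref{eq:cascade} from $\chi(t_0)$ with $v=0$.
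Since $|e-E|\le\delta$, the middle term has magnitude at most $g\delta$.
By~\eqref{eq:state-bound}, the function $\psi=|y_0|+|\tau|$ belongs to $L^2\cap L^\infty$ on $[t_0,\infty)$.
Multiply~\eqref{eq:scalar} by $E$ and add~\eqref{eq:projection}.
Using $E\dot e=E\dot E$, $Ee=E^2+\delta|E|$, and $\widehat d\ge d_{\min}$, we obtain
\begin{equation}\label{eq:key}
pE\dot E+\dot V\le-kd_{\min}E^2+E\,\cG E+(\varepsilon-\kappa\delta+\psi)|E|.
\end{equation}

\emph{(i) Evaluation at a maximum.}
Let $U=E^2/2+V/p$ attain its maximum $\rho^2/2$ over $[t_0,T]$ at $t_1$, with $\rho\ge0$.
Then $|E|\le\rho$ and $|\cG E|\le g\rho$ on $[t_0,T]$.
Compactness of $\Theta$ bounds $V/p$.
Substituting $E^2=2U-2V/p$ in~\eqref{eq:key} therefore gives
\begin{equation*}
p\dot U=pE\dot E+\dot V-\dot pV/p\le-2kd_{\min}U+g\rho^2+M(1+\rho),
\end{equation*}
with $M$ independent of $T$.
The right-hand side is continuous in $t$ and equals $-\kappa\rho^2+M(1+\rho)$ at $t_1$.
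If $t_1>t_0$, this value cannot be negative, for then $U$ would be strictly decreasing just before its maximum.
Thus
\begin{equation*}
\rho^2=2U(t_0)\qquad\text{or}\qquad\kappa\rho^2\le M(1+\rho).
\end{equation*}
In either case $|e|\le\delta+\rho$ has a bound independent of $T$.
The same is then true of $\chi$ by~\eqref{eq:state-bound}, of $\xi=\xi^\star+e$, $z_p=z_g+z$, and $\zeta=\zeta^\star+q_f+R_fe$, and hence of $x$ and $u$.
Proposition~\ref{prop:solutions} gives the unique global solution.

\emph{(ii) Integration.}
The left-hand side of~\eqref{eq:key} also equals $\frac{d}{dt}(pU)-\dot pE^2/2$.
Integrate over $[t_0,T]$, using $pU\ge0$, $\varepsilon\le\kappa\delta$, the Cauchy--Schwarz inequality, and~\eqref{eq:gain}:
\begin{equation*}
\Bigl(\kappa-\frac{M_{\dot p}}2\Bigr)\|E\|_{2,T}^2\le p(t_0)U(t_0)+\|\psi\|_2\|E\|_{2,T}.
\end{equation*}
Hence $E\in L^2$.
By (i) and~\eqref{eq:error}, $E$ is bounded and Lipschitz.
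So $E\to0$, which is~\eqref{eq:ultimate}.

\emph{(iii) Exact regulation.}
Apply (ii) with $\varepsilon=0$.
Then $e=E$ belongs to $L^2$ and tends to zero, and $z\in L^2$ by~\eqref{eq:state-bound}.
The signals $e,z,\zeta,\hat\theta$ are bounded and have bounded derivatives; for $\hat\theta$, note that projection onto a convex cone does not increase the $\Gamma^{-1}$-norm.
Thus $z\to0$.
Also $u$ is Lipschitz because $\widehat d\ge d_{\min}$, and so $\dot e$ is Lipschitz by~\eqref{eq:error}.
Barbalat's lemma gives $\dot e\to0$.
Now~\eqref{eq:error} yields $u-u^\star\to0$, and $\widehat H\zeta-u=k\sigma_be\to0$.
\end{proof}

The gain condition in~\cite{zha2026adaptive} is stated in terms of constants satisfying~\eqref{eq:source-constants}, with $W=(\chi^\top P_\chi\chi)^{1/2}$ for a Lyapunov matrix $P_\chi$.
The next statement is therefore the original theorem in full.

\begin{corollary}[{\cite[Theorem~3.1]{zha2026adaptive}}]\label{cor:source}
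Let Assumptions~\ref{ass:standing} and~\ref{ass:model} hold.
With constants as in Lemma~\ref{lem:gain}(ii), suppose
\begin{equation}\label{eq:source-gain}
\begin{aligned}
c_e&=kd_{\min}-M_{A_e}-\frac{M_{\dot p}}2-\frac{(M_{\chi e}+M_{B_e})^2}{2\lambda_\chi}>0,\\
\kappa&=kd_{\min}-M_{A_e}-\frac{M_{B_e}M_{\chi e}}{\lambda_\chi}>0.
\end{aligned}
\end{equation}
For the data of Theorem~\ref{thm:main} and every $\delta\ge0$, the closed loop has a unique global solution with bounded states and input.
It satisfies~\eqref{eq:ultimate} if $\kappa\delta\ge\varepsilon$, and it satisfies~\eqref{eq:exact} if $\Delta\equiv0$ and $\delta=0$.
\end{corollary}
\begin{proof}
For the gain $g$ of Lemma~\ref{lem:gain}(ii), the two definitions of $\kappa$ agree, and
\begin{equation*}
\kappa-\frac{M_{\dot p}}2=c_e+\frac{M_{\chi e}^2+M_{B_e}^2}{2\lambda_\chi}>0.
\end{equation*}
Theorem~\ref{thm:main} applies.
\end{proof}

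\begin{remark}[Comparison with the original proof]\label{rm:comparison}
Proposition~\ref{prop:error}, the storage $pU$, the use of compactness to bound $V$, and the argument for $\dot e\to0$ all come from~\cite{zha2026adaptive}.
The difference lies in the treatment of $\chi$.
The original proof constructs $P_\chi$ and bounds it on both sides, estimates the Dini derivative of $W$, adds the square of $\max\{W-M_{\chi e}\delta/\lambda_\chi,0\}$ to the storage, absorbs the resulting cross term, and solves a comparison inequality.
Here these steps are replaced by the splitting of $y$ and the evaluation at a maximum.
The treatment of the cross term is also the source of the excess $(M_{\chi e}^2+M_{B_e}^2)/(2\lambda_\chi)$ in~\eqref{eq:source-gain}.
\end{remark}

\subsection{Practical Regulation}\label{sec:practical}
The gain conditions in Theorem~\ref{thm:main} involve $g$ but not the state bound $M_\chi$.
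The theorem therefore applies unchanged to realizations of growing dimension.

\begin{corollary}[Practical regulation]\label{cor:practical}
Let Assumption~\ref{ass:standing} hold.
Consider realizations indexed by $K$ that satisfy Assumption~\ref{ass:model} with residual bounds $\varepsilon_K\to0$ and with common constants $d_{\min}$, $M_{\dot p}$, and $g$.
Fix $k$ with $\kappa=kd_{\min}-g>M_{\dot p}/2$, and take $\delta_K\to0$ with $\kappa\delta_K\ge\varepsilon_K$.
Then, for the data of Theorem~\ref{thm:main}, each closed loop has a unique global solution with bounded states and input, and
\begin{equation*}
\limsup_{t\to\infty}|e_K(t)|\le\delta_K\longrightarrow0\qquad(K\to\infty).
\end{equation*}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to each realization.
\end{proof}

\begin{remark}
Corollary~\ref{cor:practical} contains \cite[Theorem~3.2]{zha2026adaptive}.
That theorem assumes~\eqref{eq:source-constants} and~\eqref{eq:source-gain} with constants independent of $K$, for functions $W_K$ that need not be positive definite.
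Lemma~\ref{lem:gain}(ii) does not require definiteness, so it supplies a common $g$.
\end{remark}

\begin{remark}[Parallel filters]\label{rm:parallel}
The constructive designs of~\cite{zha2026adaptive} use blocks $\dot\zeta_i=F_0\zeta_i+G_iu$ with one Hurwitz matrix $F_0$, and the numerator $h\zeta=C_0(\zeta_0+\sum_{i\ge1}\theta_i\zeta_i)$.
As in that paper, form $\bar G=G_0+\sum_{i\ge1}\theta_i^\star G_i$ and $\bar R=\bar G/b$, and let $\bar q$ be the same combination of the blocks of $q_f$.
Then~\eqref{eq:cascade} gives
\begin{equation}\label{eq:parallel}
\begin{aligned}
\dot{\bar q}&=F_0\bar q-\bar R\gamma z+(F_0\bar R-\dot{\bar R}-\bar R\alpha)v,\\
y&=(p\alpha+\sigma_bC_0\bar R)v+p\gamma z+\sigma_bC_0\bar q.
\end{aligned}
\end{equation}
Thus $\cG$ is the operator of the single filter $(F_0,\bar G,C_0)$.
For fixed $F_0$ and $C_0$, the proof of Lemma~\ref{lem:gain}(i) shows that common bounds on $d^\star$, $\bar G$, and their first derivatives give common values of $g$ and $M_{\dot p}$, whatever the number of blocks.
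\end{remark}

\section{Illustrative Example}\label{sec:example}
Take the system of \cite[Example~1]{zha2026adaptive},
\begin{equation*}
\dot w=0,\qquad \dot\xi=-\xi+bu,\qquad e=\xi-w,\qquad
b=2+\mu+\sin t,\quad |\mu|\le\tfrac12,
\end{equation*}
which has no zero dynamics and has the ideal input $u^\star=w/b$.
Use two parallel blocks with $F_0=-1$, $C_0=1$, $G_0=2+\sin t$, and $G_1=1$.
Let $d=2+\theta+\sin t$ and $\Theta=[-\frac12,\frac12]$, so that $d_{\min}=\frac12$.
For $\theta^\star=\mu$ and $\zeta^\star(t_0)=0$, Assumption~\ref{ass:model} holds with $\Delta=0$ and $\tau(t)=w\exp(t_0-t)$.

Here $p=\bar R=1$ and $\alpha=F_0=-1$, so both coefficients of $v$ in~\eqref{eq:parallel} vanish.
We may take $g=M_{\dot p}=0$, and Theorem~\ref{thm:main} with $\delta=0$ gives exact regulation for every $k>0$.
For the same realization, the construction in~\cite{zha2026adaptive} gives $P_\chi=I/2$.
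Since $B_e=[1\ \ \mu]$, this forces $\lambda_\chi\le1$ and $M_{B_e}^2\ge5/2$, and~\eqref{eq:source-gain} can hold only if $k>5/2$.

\section{Conclusion}\label{sec:conclusion}
The regulation theorem of Zha and Zhang for relative degree one has been derived from the single inequality~\eqref{eq:key}.
The $L^\infty$ gain of the internal dynamics gives boundedness and the width of the dead zone, while the $L^2$ gain gives convergence.
Under the original plant, filter, and readout assumptions, the argument weakens the gain condition and also covers realization families with common bounds.
The constructions in~\cite{zha2026adaptive} that verify Assumption~\ref{ass:model} are unaffected and can be combined with Theorem~\ref{thm:main}.
The controller proposed there for higher relative degree has not been considered.

\appendix
\section{Proofs of the Auxiliary Results}
\subsection{Proof of Proposition~\ref{prop:solutions}}\label{app:solutions}
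We use the following case of the existence theorem for Lipschitz perturbations of a subdifferential~\cite[Chapter~III]{brezis1973operateurs}.
Let $\mathcal K$ be a nonempty compact convex subset of a Euclidean space, with normal cone $N_{\mathcal K}$.
Let $f(t,X)$ be continuous on $[t_0,T]\times\mathcal K$ and Lipschitz in $X$, uniformly in $t$.
Then, for each initial value in $\mathcal K$, the inclusion $f(t,X)-\dot X\in N_{\mathcal K}(X)$ has exactly one absolutely continuous solution $X:[t_0,T]\to\mathcal K$.

\begin{proof}
Use the inner product defined by $\Gamma^{-1}$ on the parameter space.
A vector $\omega$ in the tangent cone is the projection of $\nu$ if and only if $\nu-\omega$ lies in the normal cone and is orthogonal to $\omega$.
For a curve $\hat\theta$ in $\Theta$, both $\dot{\hat\theta}$ and $-\dot{\hat\theta}$ are tangent vectors, so the orthogonality is automatic.
The update law is therefore equivalent to
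\begin{equation*}
\sigma_b\Gamma\phi E-\dot{\hat\theta}\in N_\Theta(\hat\theta).
\end{equation*}
Taking the inner product with $\theta^\star-\hat\theta$ gives~\eqref{eq:projection}.

Regard $w$ as a given function of time, and let $\mathcal K=\mathcal B\times\Theta$ for a closed ball $\mathcal B$ in the $(x,\zeta)$-space.
Since $d\ge d_{\min}$, the unprojected closed-loop field satisfies the hypotheses above.
While $(x,\zeta)$ is interior to $\mathcal B$, the inclusion is exactly the closed-loop system.
Taking $\mathcal B$ large gives uniqueness.
If the radius of $\mathcal B$ exceeds the initial norm and the assumed bound, the solution of the inclusion cannot reach the boundary of $\mathcal B$.
It is then a closed-loop solution on $[t_0,T]$, and $T$ is arbitrary.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:gain}}\label{app:gain}
\begin{proof}
For $\lambda>0$, write $(I_\lambda f)(t)=\int_{t_0}^t\exp(-\lambda(t-s))\|f(s)\|\,ds$.
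Young's convolution inequality gives $\|I_\lambda f\|_{j,T}\le\|f\|_{j,T}/\lambda$ for $j\in\{2,\infty\}$.

(i) Suppose $\dot X=A_0(t)X+f$ with $A_0$ uniformly exponentially stable, with constants $M_0$ and $\lambda$.
Variation of constants gives
\begin{equation*}
\|X(t)\|\le M_0\exp(-\lambda(t-t_0))\|X(t_0)\|+M_0(I_\lambda f)(t).
\end{equation*}
Applying this first to $z$ and then to $q_f$ proves~\eqref{eq:state-bound}.
Since $A_e$ and $B_e$ are uniformly bounded, \eqref{eq:gain} holds for some finite $g$.

(ii) For $\chi(t_0)=0$, integrating the last inequality in~\eqref{eq:source-constants} gives
\begin{equation*}
|\cG v|\le M_{A_e}|v|+M_{B_e}M_{\chi e}I_{\lambda_\chi}v+M_{B_e}W(t_0,0).
\end{equation*}
Replace $v$ by $cv$, divide by $c$, and let $c\to\infty$ to remove the last term.
Taking norms proves the claim.
\end{proof}

\end{document}
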